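# From Link Prediction to the Number of Communities: Consistency of Unpenalized Network Cross-Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

Network cross-validation selects the number of communities by link prediction (LP). It hides some node pairs, fits a $k$-block model by spectral clustering, and keeps the $k$ with the smallest held-out loss. The method is known not to underestimate, but whether it overestimates has remained open. We prove that it does not, in stochastic block models with $K\ge2$ communities, a positive full-rank connectivity matrix and expected degree $\omega(\log^6 n)$. The result covers node and edge splitting, squared and logarithmic loss, and any fixed held-out fraction, with no penalty. The proof treats held-out LP risk as a certificate of classification accuracy and shows that a fit with too many clusters cannot be accurate. Its surplus singular vectors form an isotropic Gaussian cloud in each community, and $k$-means on these clouds must place a constant fraction of nodes with the wrong community. Overestimation therefore costs the same order of LP risk as underestimation.

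## 1 Introduction

Most community detection methods take the number of communities $K$ as input, and cross-validation is a standard way to choose it. Its two main versions are the node-splitting method NCV of Chen and Lei (2018) and the edge-sampling method ECV of Li, Levina and Zhu (2020). Both run spectral clustering for each candidate $k$ and score the fitted block model on hidden pairs.

Both papers prove $\mathbb P(\widehat K<K)\to0$ and leave the other side open. Chen and Lei (Remark 1 of the arXiv version) name the obstacle: one must understand the clustering when $k>K$. Li et al. recall that in regression, cross-validation with a fixed training fraction does overestimate (Shao, 1993). So we ask: **does held-out LP risk alone, with no penalty, identify the number of communities?**

Our starting point is a reduction of Chen, Wang and He (2026), developed for graph pretraining. They compare each node's row of predicted scores with the ideal row of each community, and conclude that any model with small LP excess risk classifies most nodes correctly. We use the contrapositive. To reject a candidate $k$, it is enough to show that the communities cannot be read off its clusters.

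One might expect surplus clusters merely to subdivide the communities, in which case this plan would fail. We prove that they mix the communities instead. Schematically, for every $k\ne K$,

$$0<\text{constant}\ \le\ \text{error of the best merging of the $k$ clusters}\ \le\ \frac{16}{\Delta^2}\cdot\text{LP excess risk}+o(1),$$

where $\Delta$ measures community separation. At $k=K$ the excess risk vanishes.

**Contributions.**

**(1) Two-sided consistency (Thm. 6).** NCV and ECV satisfy $\mathbb P(\widehat K=K)\to1$, with a risk gap of constant order on both sides of $K$.

**(2) The over-specified spectral embedding (Lemmas 2 and 3).** We find its limiting distribution, for unequal communities, polylogarithmic degrees and the rectangular training matrix of NCV.

**(3) Surplus clusters mix communities (Lemma 4, Cor. 7).** No merging of the $k>K$ spectral clusters recovers the communities. This holds for locally optimal $k$-means solutions as well as global ones.

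**Scope and limitations.** The candidate set is fixed and includes $k=1$, but the true $K$ must be at least $2$. We cluster unit-norm singular vectors of the adjacency matrix, as Chen and Lei do. Laplacian, eigenvalue-scaled and degree-corrected variants are not covered. The $k$-means solver must be accurate, and the required accuracy comes from a compactness argument and is not explicit.

## 2 Related Work

**Choosing the number of communities.** Li et al. (2020) exclude underestimation at expected degree $\omega(\log n)$ for squared loss and $\omega(n^{2/3})$ for logarithmic loss. Wang and Wang (2026) exclude underestimation for cross-validation based on data fission. Yang, Chen and Yang (2025) obtain two-sided consistency by adding a complexity penalty. Penalized likelihood (Wang and Bickel, 2017) and sequential testing (Lei, 2016) are also consistent. Our theorem concerns the unpenalized criterion.

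**LP risk and classification.** Step 3 below adapts the score-profile argument of Chen et al. (2026) to sparse graphs and block predictors. Chen and Lei had already remarked that surplus clusters either mix or subdivide communities, and that mixing would give a large loss. We prove that mixing always occurs in our setting.

**Noise eigenvectors.** He, Huang and Wang (2025) prove joint normality of the edge eigenvectors of sparse Erdős–Rényi graphs. Taing and Levin (2026) prove delocalization of trailing eigenvectors in low-rank models. Backhausz and Szegedy (2019) show that even approximate eigenvectors of random regular graphs are Gaussian, and our Step 1 is in that spirit. We borrow the resolvent bootstrap of Erdős et al. (2013), the matrix Dyson equation (Ajanki et al., 2019), the interpolation of Carmona and Hu (2006), and compactness arguments in the style of Pollard (1981).

## 3 Theoretical Framework

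### 3.1 Setting and Definitions

**Block model.** Node $i\in[n]$ has a label $c_i\in[K]$, and $P_{ij}=\rho B_{c_ic_j}$. The adjacency matrix $A$ is symmetric with zero diagonal and independent entries $A_{ij}\sim\mathrm{Ber}(P_{ij})$ for $i<j$.

**Assumption 1.** The integers $K_{\max}\ge K\ge2$ and the symmetric invertible matrix $B\in(0,1)^{K\times K}$ are fixed. The community proportions converge to $\pi_a>0$. The density $\rho=\rho_n\in(0,1]$ converges, possibly to $0$, and $n\rho/\log^6n\to\infty$.

**Splits.** Fix $\tau\in(0,1)$. A split is independent of $A$ and specifies held-out pairs $\mathcal H$, evaluation nodes $U$ and training rows $I$.

- *Edge split (ECV).* Each pair joins $\mathcal H$ independently with probability $\tau$, and $U=I=[n]$. Set $p=1-\tau$.
- *Node split (NCV).* $U$ is a uniformly random set of $\tau n+O(1)$ nodes, $\mathcal H$ consists of the pairs inside $U$, and $I=[n]\setminus U$. Set $p=1$.

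The training matrix $A^{\rm tr}$ is $A$ with the held-out pairs and the rows outside $I$ set to zero.

**Fitted models.** For $k\le K_{\max}$, let $z_i\in\mathbb R^k$ be $\sqrt n$ times row $i$ of the matrix of top $k$ right singular vectors of $A^{\rm tr}$. The rank-$k$ completion used by ECV has the same top singular vectors. A $k$-means solver returns labels $\hat c$ and centers $m$, with

$$\mathrm{cost}(\hat c,m)=\frac1n\sum_i\|z_i-m_{\hat c_i}\|^2 .$$

It is *$(1+\kappa)$-approximate* if its cost is at most $1+\kappa$ times the minimum. The prediction $\widehat P^{(k)}_{ij}$ is the mean of $A$ over the training pairs between clusters $\hat c_i$ and $\hat c_j$, or $0$ if there are none.

**Selection.** Let $\widehat L(\widehat P)=\sum_{\mathcal H}\ell(A_{ij},\widehat P_{ij})$. The loss $\ell(a,x)$ is either $(a-x)^2$ or $-a\log x-(1-a)\log(1-x)$. The estimate $\widehat K$ minimizes $\widehat L(\widehat P^{(k)})$, summed over a fixed number of splits. The splits may be dependent, as in multi-fold NCV.

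### 3.2 Key Quantities and Proof Strategy

The *impurity* of a clustering and the *separation* of the model are

$$\mathrm{imp}(\hat c)=\min_{h:[k]\to[K]}\frac{\#\{i\in U:h(\hat c_i)\ne c_i\}}{|U|},\qquad \Delta^2=\min_{a\ne b}\sum_c\pi_c(B_{ac}-B_{bc})^2>0 .$$

The *excess risk* $\mathcal E(\widehat P)$ is $\widehat L(\widehat P)-\widehat L(P)$, divided by $\rho^2|\mathcal H|$ for squared loss and by $\rho|\mathcal H|$ for logarithmic loss.

Put $d=p\rho n$ and $X=A^{\rm tr}/\sqrt d$, with singular values $s_1\ge s_2\ge\cdots$. Appendix A defines a constant $s_*$ that asymptotically bounds the norm of the noise in $X$. We write "whp" for "with probability tending to one". Constants may depend on the fixed parameters above.

**Four steps.** The argument runs from the spectral edge to Gaussian clouds, then to impurity, then to LP risk. Assumption 1 holds throughout. In Steps 0–2, fix $k>K$ and let $r=k-K$.

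**Lemma 2 (Step 0: surplus vectors are flat and extremal).** *We have $s_k\ge s_*-o_P(1)$. Whp, the left and right singular vectors of $X$ with indices $K+1,\dots,k$ have squared entries at most $C\log^3n/n$.*

**Lemma 3 (Step 1: extremal $\to$ Gaussian).** *There are $\gamma_a>0$ with $\sum_a\pi_a\gamma_a^2=1$ such that the following holds after an orthogonal change of the first $K$ coordinates. The empirical law of the $z_i$ in community $a$ converges in probability, in Wasserstein-2 distance, to*

$$\nu_a=\delta_{\mu_a}\otimes N(0,\gamma_a^2I_r),\qquad \mu_a=e_a/\sqrt{\pi_a}\in\mathbb R^K .$$

*For the node split this holds separately on $U$ and on $I$.*

Each community thus fills an affine subspace, and these subspaces are parallel. The true $K$-cluster partition has limiting cost $r$. Call $(\hat c,m)$ *$(\delta,\kappa)$-locally optimal* if

- its cost is at most $r-\delta$, and
- moving each center by at most $\delta$ and relabeling the nodes cannot lower the cost by more than $\kappa$.

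**Lemma 4 (Step 2: Gaussian $\to$ impurity).** *For every $\delta>0$ there are $\kappa_1,\varepsilon_1>0$ such that, whp, every $(\delta,\kappa_1)$-locally optimal solution has $\mathrm{imp}(\hat c)\ge\varepsilon_1$. If $k<2K$, it suffices that the cost is at most $r-\delta$ and each node is assigned to a nearest center.*

Far out in a Gaussian tail, the surplus coordinates decide which center is nearest. A pure clustering therefore needs the centers of all communities to have the same convex hull in those coordinates. Rotating one community's centers breaks this alignment at no cost, and relabeling then lowers the cost.

**Proposition 5 (Step 3: impurity $\to$ LP risk).** *Let $\hat c$ have at most $K_{\max}$ clusters, and let $\widehat P$ be symmetric, $[0,1]$-valued and constant on its blocks. If neither uses the held-out entries of $A$, then*

$$\mathrm{imp}(\hat c)\le\frac{16}{\Delta^2}\,\mathcal E(\widehat P)+o_P(1).$$

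### 3.3 Main Results

**Theorem 6 (Network cross-validation is consistent).** *Under Assumption 1 there are $\kappa_0,c_0>0$ such that the following holds for either split, either loss, and any $(1+\kappa_0)$-approximate solver.*

***Part I (Risk gap).*** *We have $\mathcal E(\widehat P^{(K)})=o_P(1)$. Whp, $\mathcal E(\widehat P^{(k)})\ge c_0$ for all $k\le K_{\max}$ with $k\ne K$.*

***Part II (Selection).*** *$\mathbb P(\widehat K=K)\to1$.*

**Corollary 7 (Local solvers).** *Fix $\delta>0$. Both conclusions hold, with $c_0$ depending on $\delta$, if the solver is arbitrary for $k<K$, is a constant-factor approximation for $k=K$, and whp meets the hypothesis of Lemma 4 for $k>K$.*

**Example.** Take two symmetric communities and $k=3$, so that $\gamma_a=1$ and $\|\mu_1-\mu_2\|=2$. The best pure clustering splits one community, with centers at $\pm0.80$ in the surplus coordinate $y$. A node of the other community prefers one of those centers once $y^2>4+(|y|-0.80)^2$, that is, once $|y|>2.9$. About $0.4\%$ of that community does so, and this fraction does not shrink with $n$.

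## 4 Conclusion

Held-out LP risk identifies the number of communities without a penalty. The regression analogy fails because spectral fits are not nested: the $(K+1)$-cluster fit loses community information that the $K$-cluster fit has, and LP risk detects the loss. The case $K=1$, where there is nothing to mix, needs a different argument. Overestimation also remains open for degrees between $\log n$ and $\log^6n$ and for degree-corrected models.

## Appendix A. Notation and a Bound on the Noise

**Types.** For the edge split, the *types* are the communities. For the node split we condition on $U$, and the types are the intersections of the communities with $U$ and with $I$. Type $\alpha$ has $n_\alpha$ nodes, and we may assume $n_\alpha/n\to\pi_\alpha>0$. The *row types* are those inside $I$. Write $\chi_i=\mathbf 1\{i\in I\}$, $\chi_\alpha$ for its value on type $\alpha$, and $D=\mathrm{diag}(\chi_i)$. The restriction of a vector $v$ to type $\alpha$ is $v_\alpha$.

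**Signal and noise.** Let $\widetilde A=A^{\rm tr}$ for the edge split and $\widetilde A=A$ for the node split. In both cases $A^{\rm tr}=D\widetilde A$, and $\widetilde A$ is symmetric with independent $\mathrm{Ber}(pP_{ij})$ entries above the diagonal. Put

$$W=(\widetilde A-\mathbb E\widetilde A)/\sqrt d,\qquad F=pDP/\sqrt d .$$

Then $\|X-F-DW\|\le d^{-1/2}$. The matrix $F$ has rank $K$, and its nonzero singular values are of order $\sqrt d$. We have $|W_{ij}|\le d^{-1/2}$. For $i\ne j$ of types $\alpha,\beta$, we have $n\,\mathbb EW_{ij}^2\to\sigma_{\alpha\beta}>0$, which depends only on the two communities. Let $G$ be the centered symmetric Gaussian matrix with the same covariance as $W$.

**Profiles.** A *pair* $(u,v)$ consists of two unit vectors in $\mathbb R^n$, with $u$ supported on $I$. Its *profile* is $q_\alpha=\|u_\alpha\|^2$, $t_\beta=\|v_\beta\|^2$. In the rest of this appendix, $\alpha$ ranges over row types and $\beta$ over all types. With $(\sigma t)_\alpha=\sum_\beta\sigma_{\alpha\beta}t_\beta$ and $(\sigma q)_\beta=\sum_\alpha\sigma_{\alpha\beta}q_\alpha$, define

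$$\Phi(q,t)=\sum_\alpha\sqrt{\pi_\alpha q_\alpha(\sigma t)_\alpha}+\sum_\beta\sqrt{\pi_\beta t_\beta(\sigma q)_\beta},\qquad s_*=\max\Phi,$$

where the maximum is over probability vectors $q,t$. For positive vectors $x,y$, let

$$\Phi_{x,y}(q,t)=\frac12\sum_\alpha q_\alpha\Big(\frac1{x_\alpha}+\sum_\beta\sigma_{\alpha\beta}\pi_\beta y_\beta\Big)+\frac12\sum_\beta t_\beta\Big(\frac1{y_\beta}+\sum_\alpha\sigma_{\alpha\beta}\pi_\alpha x_\alpha\Big).$$

Grouping the terms by $x_\alpha$ and $y_\beta$ and applying AM–GM gives $\Phi=\inf_{x,y}\Phi_{x,y}$.

**Lemma 8.** *Let $N$ be $W$ or $G$.*

*(a) $\Phi$ has a unique maximizer $(q^*,t^*)$. For $\beta$ in community $a$, the ratio $t^*_\beta/\pi_\beta=:\gamma_a^2$ is positive and depends only on $a$.*

*(b) Uniformly over pairs, $u^\top Nv\le\Phi(q,t)+o_P(1)$.*

*(c) For each small $\theta>0$ there is $s_\theta<s_*$ such that singular value number $\lfloor\theta n\rfloor+1$ of $DN$ is at most $s_\theta+o_P(1)$.*

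*Proof.* (a) Maximizers have positive coordinates, because moving mass $\varepsilon$ to a zero coordinate gains order $\sqrt\varepsilon$ and loses $O(\varepsilon)$. Every term of $\Phi$ is concave, so it is affine on the segment between two maximizers $(q,t)$ and $(q',t')$. A geometric mean of two positive numbers is affine only along rays. Hence

$$q'_\alpha/q_\alpha=(\sigma t')_\alpha/(\sigma t)_\alpha,\qquad t'_\beta/t_\beta=(\sigma q')_\beta/(\sigma q)_\beta .$$

So each ratio in one family is an average, with positive weights, of all ratios in the other. Considering the largest ratio shows that all are equal, and hence equal to $1$. For fixed $q$ and fixed community totals of $t$, Cauchy–Schwarz shows that $\Phi$ is largest when each total is divided in proportion to $\pi_\beta$.

(b) We use the sharp matrix concentration theorem of Brailovskaya and van Handel (2024, §2.3.2), combined with the formula of Lehner (1999). Let $Y_0$ be a deterministic symmetric $m\times m$ matrix. Let $Y$ be a sum of independent centered symmetric matrices of norm at most $\bar R$. Put $\bar\sigma^2=\|\mathbb EY^2\|$, and let $\bar v^2$ be the norm of the covariance matrix of the entries of $Y$. With probability at least $1-2/m$,

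$$\lambda_{\max}(Y_0+Y)\le\inf_{Z\succ0}\lambda_{\max}\big(Y_0+Z^{-1}+\mathbb E[YZY]\big)+C\epsilon,$$

$$\epsilon=\sqrt{\bar v\bar\sigma}\log^{3/4}m+\bar v\log^{1/2}m+\bar R^{1/3}\bar\sigma^{2/3}\log^{2/3}m+\bar R\log m .$$

For centered Gaussian $Y$ the same holds without the $\bar R$ terms (Bandeira et al., 2023).

Take $Y=\begin{pmatrix}0&N_{I,\cdot}\\N_{I,\cdot}^\top&0\end{pmatrix}$. Then $\bar\sigma=O(1)$ and $\bar v=O(n^{-1/2})$, and $\bar R=O(d^{-1/2})$ when $N=W$. So $\epsilon\to0$. Let $Z$ be diagonal, with entries $x_\alpha$ on the first block and $y_\beta$ on the second. Then $\mathbb E[YZY]$ is diagonal, with entries $\sum_\beta\sigma_{\alpha\beta}\pi_\beta y_\beta+o(1)$ and $\sum_\alpha\sigma_{\alpha\beta}\pi_\alpha x_\alpha+o(1)$.

Choose $Y_0=-Z^{-1}-\mathbb E[YZY]$ and test against the vector $(u,v)$. This gives $u^\top Nv\le\Phi_{x,y}(q,t)+o_P(1)$ uniformly. By compactness, the minimum of finitely many $\Phi_{x,y}$ approximates $\Phi$ uniformly to any given accuracy.

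(c) Delete $\lfloor\theta n\rfloor$ columns of one type $\beta$. By interlacing, it suffices to bound the norm of the remaining matrix. The proof of (b) applies with $\pi_\beta$ lowered by $\theta$ in the second sum of $\Phi$. The new function is at most $\Phi$ and is strictly smaller at $(q^*,t^*)$. So its maximum is below $s_*$. ∎

By (b), $\|X-F\|\le C_1$ whp. By Chebyshev's inequality, $\|X-F\|_F^2\ge cn$ whp, so singular value number $k+K$ of $X-F$ is bounded below. Weyl's inequalities then give a constant $c_1>0$ such that, whp,

$$\|X-F\|\le C_1,\qquad c_1\le s_k\le s_{K+1}\le C_1. \tag{1}$$

## Appendix B. Proof of Step 0 (Lemma 2)

Work on the event (1). Write $H=\begin{pmatrix}0&X\\X^\top&0\end{pmatrix}$ in $2\times2$ blocks indexed by nodes:

$$H_{ij}=\frac{\widetilde A_{ij}}{\sqrt d}\,T_{ij},\qquad T_{ij}=\begin{pmatrix}0&\chi_i\\\chi_j&0\end{pmatrix}.$$

Let $\eta_0=\log^3n/n$. Consider $\zeta=E+\mathrm i\eta$ with $E\in[c_1,C_1+1]$ and $\eta\in[\eta_0,1]$. Let $R=(\zeta-H)^{-1}$, and let $R^{(i)}$ be the resolvent with node $i$ deleted. Let $M_\alpha$ be the average of $R_{ii}$ over type $\alpha$, where $\alpha$ now ranges over all types. Define

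$$\mathcal S(M)_\alpha=\sum_\beta\pi_\beta\sigma_{\alpha\beta}T_{\alpha\beta}M_\beta T_{\alpha\beta}^\top,\qquad \Gamma(\zeta)=\max_{i,j}\max\{\|R_{ij}\|,\|R_{ii}^{-1}\|\}.$$

### B.1 An approximate equation

**Lemma 9.** *Fix $C'$. Whp, uniformly over all such $\zeta$ with $\Gamma(\zeta)\le C'$, all $i$ of type $\alpha$ and all $l\ne i$,*

$$R_{il}=o(1),\qquad R_{ii}=M_\alpha+o(1),\qquad R_{ii}^{-1}=\zeta-\mathcal S(M)_\alpha+o(1).$$

*Proof.* We use the Schur identities, in which $j,l\ne i$:

$$R_{ii}^{-1}=\zeta-\sum_{j,l}H_{ij}R^{(i)}_{jl}H_{li},\qquad R_{il}=R_{ii}\sum_jH_{ij}R^{(i)}_{jl},\qquad R^{(i)}_{jl}=R_{jl}-R_{ji}R_{ii}^{-1}R_{il}. \tag{2}$$

By the third identity, $R^{(i)}$ has bounded entries. By (1), the minor of $X-F$ has bounded norm. Both properties concern only the minor. We therefore fix $i$ and $\zeta$ and condition on any minor that has them. The variables $w_j=W_{ij}$ remain independent, and $H_{ij}=w_jT_{ij}+\mathbb EH_{ij}$. For a coordinate vector $e$, the Ward identity gives $\|R^{(i)}e\|^2\le C/\eta$. Each estimate below fails with probability $O(n^{-100})$.

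*Terms without the mean.* For fixed coefficients $a_j$, Bernstein's inequality gives

$$\Big|\sum_jw_ja_j\Big|\le C\|a\|_2\sqrt{\frac{\log n}n}+C\|a\|_\infty\frac{\log n}{\sqrt d}. \tag{3}$$

Hence $\sum_jw_jT_{ij}R^{(i)}_{jl}=O(1/\log n)$, and the same holds for the sum over $j<l$. The off-diagonal part of the quadratic form in (2) is a martingale in $l$, with these partial sums and their transposes as predictable coefficients. Truncating the coefficients at $C/\log n$ and applying Freedman's inequality bounds it by $O(\log^{-1/2}n)$. By Bernstein's inequality, the diagonal part $\sum_jw_j^2T_{ij}R^{(i)}_{jj}T_{ij}^\top$ is within $O(\sqrt{\log n/d})$ of its mean.

*Terms with the mean.* Write the minor of $H$ as $H_F+H'$, where $H_F$ comes from $F$ and $\|H'\|\le C_1$. Let $\Pi$ project onto the range of $H_F$. This range is spanned by the community indicators, restricted to $I$ in the first component. Each of the two rows $f$ of $(\mathbb EH_{ij})_{j\ne i}$ lies in it, and $\|f\|\le\sqrt{d/n}$.

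The nonzero eigenvalues of $H_F$ have modulus at least $c\sqrt d$, and $H_FR^{(i)}=(\zeta-H')R^{(i)}-\mathrm{Id}$. So for every vector $a$,

$$\|\Pi R^{(i)}a\|\le Cd^{-1/2}\big(\|a\|+\|R^{(i)}a\|\big). \tag{4}$$

Taking $a=e$ gives $|f^\top R^{(i)}e|\le C(n\eta)^{-1/2}$. By (3), the terms with one mean factor and one $w$ factor are then $o(1)$. Since $R^{(i)}$ is symmetric, (4) also gives $\|R^{(i)}\Pi\|\le C/(\sqrt d\,\eta)$, and so $\|R^{(i)}f\|\le C/(\sqrt n\,\eta)$. Taking $a=f$ in (4) gives, for either row $f'$,

$$|f'^\top R^{(i)}f|\le Cn^{-1/2}+C(n\eta)^{-1}=o(1).$$

*Assembly.* Take a union bound over $i$, $l$ and a grid of $\zeta$ with mesh $n^{-10}$. Resolvents are $n^2$-Lipschitz in $\zeta$, so the estimates extend off the grid. The second identity in (2) gives $R_{il}=o(1)$. The third then gives $R^{(i)}_{jj}=R_{jj}+o(1)$, and the first gives the formula for $R_{ii}^{-1}$. As $R_{ii}$ is bounded, $R_{ii}=(\zeta-\mathcal S(M)_\alpha)^{-1}+o(1)$ for every $i$ of type $\alpha$. Hence $R_{ii}=M_\alpha+o(1)$. ∎

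### B.2 Exact solutions are bounded

Let $\mathfrak M$ be the set of $(\zeta,M)$, with $E\in[c_1,C_1+1]$, $\eta\in[0,1]$ and complex symmetric $M_\alpha$, such that

$$M_\alpha(\zeta-\mathcal S(M)_\alpha)=\mathrm{Id},\qquad \mathrm{Re}\,M_\alpha\succeq0,\qquad \mathrm{Im}\,M_\alpha\preceq0,\qquad \sum_\alpha\pi_\alpha M_\alpha^{11}=\sum_\alpha\pi_\alpha M_\alpha^{22}. \tag{5}$$

**Lemma 10.** *On $\mathfrak M$, both $\|M_\alpha\|$ and $\|M_\alpha^{-1}\|$ are at most a constant $C_2$.*

*Proof.* It suffices to bound $M$. If it is unbounded, then $M/\|M\|$ converges along some sequence to $N\ne0$ with $N_\alpha\mathcal S(N)_\alpha=0$. Put $N'=\mathrm{Re}\,N-\mathrm{Im}\,N$, which is nonzero and positive semidefinite.

For real $S_1,S_2\succeq0$, the matrices $S_1-\mathrm iS_2$ and $S_1+S_2$ have the same kernel and range. Hence $N'_\alpha\mathcal S(N')_\alpha=0$. Taking traces and using $\pi_\beta\sigma_{\alpha\beta}>0$ gives

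$$\xi^\top T_{\alpha\beta}\,\xi'=\chi_\alpha\xi_1\xi_2'+\chi_\beta\xi_2\xi_1'=0\qquad(\xi\in\mathrm{range}\,N'_\alpha,\ \xi'\in\mathrm{range}\,N'_\beta).$$

By (5), the sums $\sum_\alpha\pi_\alpha N'^{11}_\alpha$ and $\sum_\alpha\pi_\alpha N'^{22}_\alpha$ are equal, so both are positive. If $\chi_\alpha=0$, then $M_\alpha^{11}=1/\zeta$ and so $N'^{11}_\alpha=0$. Thus some row type $\alpha$ has a vector $\xi\in\mathrm{range}\,N'_\alpha$ with $\xi_1\ne0$. Taking $\beta=\alpha$ and $\xi'=\xi$ gives $\xi_2=0$. It follows that $\xi'_2=0$ for all $\beta$ and $\xi'$. So the second sum is zero, a contradiction. ∎

### B.3 Flatness and extremality

Let $E\ge s_k$. Fewer than $k$ eigenvalues of $H$ exceed $E$, so

$$\mathrm{Re}\,M_\alpha\succeq-\frac{k}{n_\alpha\eta}\,\mathrm{Id}=-o(1)\,\mathrm{Id}.$$

Also $\mathrm{Im}\,M_\alpha\preceq0$. Moreover $\sum_iR^{11}_{ii}=\sum_iR^{22}_{ii}$, because $XX^\top$ and $X^\top X$ have the same spectrum.

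At $\eta=1$, $\Gamma$ is bounded by (2), since the rows and columns of $X$ have bounded norm. Choose $C_0$ larger than this bound and than $C_2+1$. Whenever $\Gamma(\zeta)\le2C_0$, Lemma 9 shows that $(\zeta,M)$ satisfies (5) up to $o(1)$. By compactness it lies within $o(1)$ of $\mathfrak M$, and Lemmas 9 and 10 give $\Gamma(\zeta)\le C_0$. By continuity in $\eta$, whp $\Gamma\le C_0$ for all $\eta\in[\eta_0,1]$ and $E\in[s_k,C_1+1]$.

*Flatness.* Let $K<j\le k$, and let $\psi$ be a unit eigenvector of $H$ with eigenvalue $s_j$. For each coordinate $x$,

$$\psi_x^2\le\eta_0\,|\mathrm{Im}\,R_{xx}(s_j+\mathrm i\eta_0)|\le C_0\eta_0 .$$

*Extremality.* Fix $\varepsilon\in(0,1)$ and take $\zeta=s_k+\varepsilon+\mathrm i\eta_0$. Then $\|\mathrm{Im}\,M_\alpha\|\le\eta_0/\varepsilon^2+k/(n_\alpha\eta_0)=o(1)$. So $(\zeta,M)$ lies within $o(1)$ of a real element $(E',M')$ of $\mathfrak M$. That element satisfies $M'_\alpha\succ0$ and $(M'_\alpha)^{-1}+\mathcal S(M')_\alpha=E'\,\mathrm{Id}$.

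Put $x_\alpha=M'^{11}_\alpha$ and $y_\beta=M'^{22}_\beta$. A positive definite matrix $S$ has $(S^{-1})^{jj}\ge1/S^{jj}$. Hence every bracket in $\Phi_{x,y}$ is at most $E'$, and $s_*\le E'=s_k+\varepsilon+o(1)$. This proves Lemma 2. ∎

## Appendix C. Proof of Step 1 (Lemma 3)

Fix a type $\alpha$ in community $a$, a bounded $1$-Lipschitz function $\varphi$, and constants $\varepsilon,C_3>0$. Let $g\sim N(0,1)$. Let $\mathcal B$ be the deterministic set of pairs whose squared entries are at most $C_3\log^3n/n$ and which satisfy

$$\Big|\frac1{n_\alpha}\sum_{i\in\alpha}\varphi(\sqrt n\,v_i)-\mathbb E\varphi(\gamma_ag)\Big|\ge\varepsilon .$$

We may assume that $\mathcal B$ is nonempty. Write $S(N)=\max_{\mathcal B}u^\top Nv$. We show that $S(W)$ stays below $s_*$, whereas the surplus singular vectors reach $s_*$.

### C.1 Gaussian noise

We claim that $S(G)\le s_*-\delta$ whp, for some $\delta>0$.

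Give $G$ independent Gaussian diagonal entries with twice the within-type variance. This changes it by $o_P(1)$ in norm. Then $G$ has the law of $OG_0O^\top$, where $G_0$ is a copy of $G$ and $O$ is an independent Haar orthogonal matrix on each type. Since $O$ commutes with $D$, the span of the top $\lfloor\theta n\rfloor$ right singular vectors of $DG$ can be written as $\mathcal V=O\mathcal V_0$, with $\mathcal V_0$ independent of $O$.

The function

$$\Lambda(v)=\frac1{n_\alpha}\sum_{i\in\alpha}\varphi(\sqrt n\,v_i)-\mathbb E\varphi\big(\sqrt{n/n_\alpha}\,\|v_\alpha\|\,g\big)$$

is $C$-Lipschitz. For a fixed unit vector $v$, the vector $(Ov)_\alpha$ is uniform on a sphere, so $\mathbb E\Lambda(Ov)=o(1)$ uniformly in $v$. Concentration on the sphere gives $\mathbb P(|\Lambda(Ov)|>\varepsilon/4)\le2e^{-c\varepsilon^2n}$. Take a union bound over a $c\varepsilon$-net of the unit sphere of $\mathcal V_0$, of size $(C/\varepsilon)^{\theta n}$. For small fixed $\theta$, whp $|\Lambda|\le\varepsilon/2$ on the unit sphere of $\mathcal V$.

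Now suppose $u^\top Gv\ge s_*-\delta$, and put $\omega=\mathrm{dist}(v,\mathcal V)^2$. Lemma 8(b,c) gives

$$(s_*-\delta)^2\le\|DGv\|^2\le(1-\omega)s_*^2+\omega s_\theta^2+o_P(1).$$

So $\omega\le C_\theta\delta+o_P(1)$. By Lemma 8(a,b), $\|v_\alpha\|^2$ is also as close to $\pi_\alpha\gamma_a^2$ as we wish when $\delta$ is small. Thus $(u,v)\notin\mathcal B$ for small $\delta$, which proves the claim.

### C.2 Bernoulli noise

For $e=\{i,j\}$, let $b_e=u_iv_j+u_jv_i$, so that $u^\top Wv=\sum_eW_eb_e$. Every pair has $\sum_eb_e^2\le2$, and on $\mathcal B$ we have $|b_e|\le C\log^3n/n$. The Efron–Stein inequality gives $\mathrm{Var}\,S(W)\le2/d$, and the Gaussian Poincaré inequality gives $\mathrm{Var}\,S(G)=O(1/n)$. The same bounds hold for $\|DW\|$ and $\|DG\|$, whose means are therefore bounded. We show that $\mathbb ES(W)-\mathbb ES(G)\to0$.

Let $\mathcal N\subset\mathcal B$ be an $\varepsilon'$-net of size at most $(C/\varepsilon')^{2n}$. For fixed $\lambda>0$, set

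$$\Psi(N)=\frac1{\lambda n}\log\sum_{(u,v)\in\mathcal N}e^{\lambda n\,u^\top Nv},\qquad\text{so that}\qquad|\Psi(N)-S(N)|\le2\varepsilon'\|DN\|+\frac{2\log(C/\varepsilon')}{\lambda}.$$

Along $N_s=\sqrt s\,W+\sqrt{1-s}\,G$,

$$\frac{\mathrm d}{\mathrm ds}\mathbb E\Psi(N_s)=\frac12\sum_e\mathbb E\Big[\Big(\frac{W_e}{\sqrt s}-\frac{G_e}{\sqrt{1-s}}\Big)\partial_e\Psi(N_s)\Big].$$

Apply Taylor's formula in $W_e$ and Gaussian integration by parts in $G_e$. The second derivatives cancel because the variances agree. The remainder is at most $C\sum_e\mathbb E|W_e|^3\,\mathbb E\sup|\partial_e^3\Psi|$, where the supremum is over values $|W_e|\le d^{-1/2}$.

Here $\mathbb E|W_e|^3\le1/(n\sqrt d)$ and $|\partial_e^3\Psi|\le8\lambda^2n^2\langle|b_e|^3\rangle$, where $\langle\cdot\rangle$ is the Gibbs average over $\mathcal N$. Varying $W_e$ changes each exponent by $O(\lambda\log^3n/\sqrt d)=o(1)$. So the supremum of $\langle|b_e|^3\rangle$ is at most twice its value at $N_s$. Since $\sum_e|b_e|^3\le C\log^3n/n$ on $\mathcal B$,

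$$|\mathbb E\Psi(W)-\mathbb E\Psi(G)|\le C\lambda^2\log^3n/\sqrt d\to0 .$$

Let $n\to\infty$, then $\lambda\to\infty$, then $\varepsilon'\to0$. With C.1 and the variance bounds, this gives $S(W)\le s_*-\delta/2$ whp.

### C.3 The embedding

Let $u^{(j)},v^{(j)}$ be the singular vectors of $X$. Fix a unit vector $\xi\in\mathbb R^r$, and set $u=\sum_l\xi_lu^{(K+l)}$ and $v=\sum_l\xi_lv^{(K+l)}$. Then $(u,v)$ is a pair and $u^\top Xv\ge s_k$. By (1), $\|Fv\|$ and $\|F^\top u\|$ are bounded. With $F^+$ the pseudoinverse,

$$u^\top Fv=(F^\top u)^\top F^+(Fv)=O(d^{-1/2}).$$

By Lemma 2, $u^\top Wv\ge s_*-o_P(1)$, and $(u,v)$ meets the entry bound of $\mathcal B$ for a suitable $C_3$. By C.2, $(u,v)\notin\mathcal B$ whp. As $\varphi$ and $\varepsilon$ were arbitrary, the empirical law of $\sqrt n\,v_i$ on type $\alpha$ converges weakly in probability to $N(0,\gamma_a^2)$. Its second moment converges to $\gamma_a^2$ by Lemma 8(a,b).

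Every subsequence has a further subsequence along which these limits hold almost surely, for a countable dense set of $\xi$ containing the coordinate vectors. Tightness and the Cramér–Wold theorem give weak convergence of the $r$ surplus coordinates to $N(0,\gamma_a^2I_r)$. Convergence of second moments upgrades this to Wasserstein-2 convergence.

Finally, the row space of $F$ is spanned by the community indicators. By (1) and Wedin's theorem, after an orthogonal change the first $K$ coordinates of $z_i$ differ from $\mu_{c_i}$ by $o_P(1)$ in mean square. Also $\sum_a\pi_a\gamma_a^2=\sum_\beta t^*_\beta=1$. ∎

## Appendix D. Proof of Step 2 (Lemma 4)

By Lemma 3, it suffices to prove the conclusion for all deterministic configurations whose type proportions and empirical laws are close enough to their limits. Suppose this fails. Then there is a sequence of configurations converging to those limits, with $(\delta,o(1))$-locally optimal solutions of impurity $o(1)$.

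**Limiting centers.** Pass to a subsequence on which the optimal merging map $h$ is constant and each center either converges or tends to infinity. The cost is bounded, so a center that tends to infinity serves a vanishing fraction of nodes. Let $m=(m_j)$ be the finite limits, and say that community $a$ *owns* $m_j$ if $h(j)=a$. Every community owns at least one of them, because the impurity vanishes. Define

$$J(m)=\sum_a\pi_a\int\min_j\|z-m_j\|^2\,\mathrm d\nu_a,\qquad J^\circ(m)=\sum_a\pi_a\int\min_{j:\,h(j)=a}\|z-m_j\|^2\,\mathrm d\nu_a .$$

Clearly $J\le J^\circ$. Let $\vartheta=\lim|U|/n>0$. All but a vanishing fraction of the nodes in $U$ use a center of their own community. Truncate the squared distances, pass to the weak limit and remove the truncation. This gives

$$\liminf\mathrm{cost}\ge\vartheta J^\circ(m)+(1-\vartheta)J(m).$$

Local optimality and Wasserstein-2 convergence give $\limsup\mathrm{cost}\le J(m')$ whenever $\max_j\|m'_j-m_j\|<\delta$. Taking $m'=m$ shows that the cost converges to $J(m)=J^\circ(m)$. Hence, for all such $m'$,

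$$J^\circ(m)=J(m)\le r-\delta,\qquad J(m)\le J(m'). \tag{6}$$

**Convex hulls.** Let $y_j\in\mathbb R^r$ be the last $r$ coordinates of $m_j$, and let $\mathcal K_a=\mathrm{conv}\{y_j:h(j)=a\}$. We claim that, for any centers with $J=J^\circ$, all the $\mathcal K_a$ coincide.

If not, separation gives a community $b$, a center $m_j$ and a direction $\xi$ such that $\langle\xi,y_j\rangle>\langle\xi,y_l\rangle$ for every $m_l$ owned by $b$. At the point $z=(\mu_b,s\xi)$,

$$\|z-m_l\|^2-\|z-m_j\|^2=2s\langle\xi,y_j-y_l\rangle+O(1),$$

which is positive for large $s$. So $m_j$ is strictly closer than every center of $b$ on a nonempty open subset of $\{\mu_b\}\times\mathbb R^r$. This set has positive $\nu_b$-measure, so $J<J^\circ$. The claim follows.

By (6), the hulls of $m$ coincide. We show that the common hull is a single point.

- If $k<2K$, some community owns exactly one center, so its hull is a point.
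- If $k\ge2K$, then $r\ge2$. Obtain $m'$ by applying a small rotation of $\mathbb R^r$ to the $y_j$ owned by community $1$. Since $\nu_1$ is rotation invariant, $J^\circ(m')=J^\circ(m)$. Then (6) gives $J(m)\le J(m')\le J^\circ(m')=J(m)$, so the claim applies to $m'$. The rotated $\mathcal K_1$ therefore equals $\mathcal K_2=\mathcal K_1$. Small rotations generate $SO(r)$, and the only polytope invariant under $SO(r)$ is $\{0\}$.

Thus all $y_j$ equal one vector $y$, and

$$J(m)\ge\sum_a\pi_a\big(r\gamma_a^2+\|y\|^2\big)\ge r .$$

This contradicts (6). When $k<2K$, we used only the cost bound and $\limsup\mathrm{cost}\le J(m)$. The latter holds for every nearest-center assignment, which proves the second statement. ∎

## Appendix E. Proof of Step 3 (Proposition 5)

Let $Q_{ij}=\min(\widehat P_{ij}/\rho,1)$, extended to $i=j$ by its block value. Let $\mathrm{MSE}_U$ and $\mathrm{MSE}_{\mathcal H}$ be the averages of $(Q_{ij}-B_{c_ic_j})^2$ over $U\times U$ and over $\mathcal H$.

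**Score profiles.** Following Chen et al. (2026), assign node $i$ to the community $a$ whose prototype $(B_{ac_j})_{j\in U}$ is nearest to the profile $(Q_{ij})_{j\in U}$, breaking ties by index. The profile depends only on $\hat c_i$, so this rule is a merging map $h$. Distinct prototypes have squared distance at least $(\Delta^2-o(1))|U|$. The profile of a misassigned node is therefore at squared distance at least $(\Delta^2/4-o(1))|U|$ from its own prototype. Summing over $i\in U$ gives

$$\mathrm{imp}(\hat c)\le4\,\mathrm{MSE}_U/\Delta^2+o(1).$$

**Held-out pairs.** We have $\mathrm{MSE}_{\mathcal H}=\mathrm{MSE}_U+o_P(1)$. For the node split, only the diagonal differs. For the edge split, Hoeffding's inequality and a union bound show that, whp, every rectangle $S\times S'$ contains $\tau|S||S'|+O(n^{3/2})$ held-out ordered pairs. The summand is bounded and is constant on each of at most $(KK_{\max})^2$ rectangles that partition $[n]^2$.

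It remains to show that $\mathcal E\ge\mathrm{MSE}_{\mathcal H}/4-o_P(1)$. Condition on the split and on $\widehat P$. The held-out entries are still independent $\mathrm{Ber}(P_{ij})$ variables.

**Squared loss.** Let $V=\sum_{\mathcal H}(\widehat P_{ij}-P_{ij})^2\ge\rho^2|\mathcal H|\,\mathrm{MSE}_{\mathcal H}$. The difference $\widehat L(\widehat P)-\widehat L(P)$ has mean $V$ and variance at most $4\rho V$. So, with probability at least $1-1/n$,

$$|\widehat L(\widehat P)-\widehat L(P)-V|\le2\sqrt{n\rho V}\le V/2+2n\rho. \tag{7}$$

Since $n\rho=o(\rho^2|\mathcal H|)$, the bound follows.

**Logarithmic loss.** By independence,

$$\mathbb E\,e^{-(\widehat L(\widehat P)-\widehat L(P))/2}=\prod_{\mathcal H}\Big(\sqrt{P_{ij}\widehat P_{ij}}+\sqrt{(1-P_{ij})(1-\widehat P_{ij})}\Big)\le\exp\Big(-\frac12\sum_{\mathcal H}\big(\sqrt{\widehat P_{ij}}-\sqrt{P_{ij}}\big)^2\Big).$$

Each square in the last sum is at least $\rho(Q_{ij}-B_{c_ic_j})^2/4$. By Markov's inequality, with probability at least $1-1/n$,

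$$\widehat L(\widehat P)-\widehat L(P)\ge\rho|\mathcal H|\,\mathrm{MSE}_{\mathcal H}/4-2\log n .$$

Since $\log n=o(\rho|\mathcal H|)$, the bound follows. ∎

## Appendix F. Proof of Theorem 6 and Corollary 7

**The case $k<K$.** Every merging map misses a community, so $\mathrm{imp}(\hat c)\ge\min_a\pi_a-o_P(1)$. Proposition 5 gives the gap.

**The case $k>K$.** Use the center $(\mu_a,0)$ for each $a\ge2$, and the two centers $(\mu_1,\pm\gamma_1\mathbb E|g|\,e_1)$ for community $1$. By Lemma 3, the minimum cost is at most $r-2\delta+o_P(1)$, where $2\delta=\pi_1\gamma_1^2(\mathbb E|g|)^2$.

Take $\kappa_1,\varepsilon_1$ from Lemma 4 for this $\delta$. Choose $\kappa_0$ so that $\kappa_0r<\min(\delta/2,\kappa_1)$ for each of the finitely many $k$. Then, whp, every $(1+\kappa_0)$-approximate solution is $(\delta,\kappa_1)$-locally optimal. Lemma 4 and Proposition 5 give $\mathcal E(\widehat P^{(k)})\ge\Delta^2\varepsilon_1/16-o_P(1)$.

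**The case $k=K$.** By the last paragraph of C.3, the true partition has cost $o_P(1)$, and so does any constant-factor approximation. Hence $n^{-1}\sum_i\|m_{\hat c_i}-\mu_{c_i}\|^2=o_P(1)$. There are $K$ centers and $K$ distinct points $\mu_a$, so $\hat c$ agrees with $c$ on all but $o_P(n)$ nodes, up to a permutation (compare Lei and Rinaldo, 2015, Lemma 5.3).

Condition on the split, and apply Bernstein's inequality with a union bound over the $K^n$ labelings. Since $n\rho\to\infty$, every block's count of training edges is within $o_P(n^2\rho)$ of its mean, uniformly over labelings. Each block of $\hat c$ has order $n^2$ training pairs, of which $o_P(n^2)$ involve a misclassified node. So the fitted block values are $\rho(B_{ab}+o_P(1))$, and $V=o_P(n^2\rho^2)$.

For squared loss, (7) gives $\mathcal E=o_P(1)$. For logarithmic loss, whp the ratios $\widehat P_{ij}/P_{ij}$ and $(1-\widehat P_{ij})/(1-P_{ij})$ lie between positive constants. The conditional mean of $\widehat L(\widehat P)-\widehat L(P)$ is then a sum of Kullback–Leibler divergences and lies in $[0,CV/\rho]$. Its conditional variance is $O(n^2\rho)$. Again $\mathcal E=o_P(1)$.

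This proves Part I. Whp, every one of the finitely many splits has its unique smallest loss at $k=K$, which proves Part II. The argument uses only the solver properties listed in Corollary 7, so it proves that corollary too. ∎
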